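\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathscr F}
\newcommand{\W}{\mathcal W}
\newcommand{\Cost}{\mathcal C}
\newcommand{\Err}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ho}{\widetilde H^0}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\esssup}{ess\,sup}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title{The Cost of Approximate Controllability for the Heat Equation in a Half-Space with a Bounded Dirichlet Boundary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

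\begin{document}
\maketitle

\begin{abstract}
In the paper, the size of the controls needed for approximate controllability is studied for the heat equation in a half-space of $\R^d$, $d\ge2$, with a bounded control in the Dirichlet boundary condition. The targets range over a weighted Sobolev ball with any positive orders of decay and smoothness, and the initial state is fixed and has the same order of decay. The leading term of the logarithm of the worst-case cost of the accuracy $\eps\to0$ is found, with its exact constant, in two cases: the control acts on the whole boundary, or it acts on an arbitrary bounded measurable part of the boundary of positive measure. For the whole boundary, an explicit function on the phase space is also found which governs the best accuracy attainable for individual targets under an exponentially large bound on the control. As an example, the cost of Hermite functions of high order is computed.

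\medskip
\noindent\emph{Key words:} heat equation, approximate controllability, cost of control, half-space, wave packets.
\end{abstract}

\section{Introduction}\label{s1}

Let $d\ge2$, $T>0$, and $x=(x_1,x')\in\R\times\R^{d-1}$. This paper deals with the heat equation in a half-space
\begin{align}
&w_t=\Delta w,&&x_1>0,\ x'\in\R^{d-1},\ t\in(0,T),\label{eq}
\intertext{with a control $u$ in the boundary condition}
&w(0,x',t)=u(x',t),&&x'\in\R^{d-1},\ t\in(0,T),\label{bc}
\intertext{and with the initial state}
&w(x,0)=w^0(x),&&x_1>0,\ x'\in\R^{d-1}.\label{ic}
\end{align}
The controls are taken from the space $U[0,T]$ of measurable functions with the finite norm
\[
\|u\|_U=\|u\|_{L^\infty(\R^{d-1}\times(0,T))}+\Big\|\esssup_{t\in(0,T)}|u(\cdot,t)|\Big\|_{L^2(\R^{d-1})}.
\]
For a measurable set $\omega\subset\R^{d-1}$, the controls vanishing outside $\omega\times(0,T)$ form the subspace $U_\omega[0,T]$.

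Micu and Zuazua \cite{MZ} showed that system \eqref{eq}--\eqref{ic} is not null-controllable. Fardigola and Khalina \cite{FK} introduced the class $U[0,T]$ for $d=2$. Their main result \cite[Theorem 4.1]{FK} says that the end states produced by these controls from any initial state in $L^2$ are dense in $L^2$. The proof uses an expansion in Hermite functions and a construction for the half-axis from \cite{FK1}. The resulting controls are spread over the whole boundary line, and the theorem does not say how large a control has to be for a given accuracy $\eps$.

In bounded domains, the latter question was studied by Fern\'andez-Cara and Zuazua \cite{FZ}, Phung \cite{Ph}, and, on compact manifolds, by Laurent and L\'eautaud \cite{LL1}. A typical result is the bound $e^{C/\eps}$ for the targets in the unit ball of $H_0^1$. Controls on measurable parts of the boundary of a bounded domain were treated in \cite{AEWZ}. The related logarithmic stability estimate for such sets, with the optimal power of the logarithm, was recently obtained in \cite{CLL}. These works do not identify the constant in the exponent.

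More is known in one space dimension. The states that can be reached exactly on a half-axis are described by a weighted Bergman space \cite{AHS}. For an interval, the exact constant is known for a different quantity, the cost of exact controls as $T\to0$. The upper bound is due to Dard\'e and Ervedoza \cite{DE} and its optimality to Lissy; see Glass \cite{Gl} for an account and for an extension to all reachable states. Exponential lower bounds for truncated Laplace transforms of oscillating functions were proved in \cite{LS}. We know of no published asymptotic formula for the cost of approximate controllability of system \eqref{eq}--\eqref{ic}.

In the present paper, the density theorem of \cite{FK} is replaced by such formulas, in each dimension $d\ge2$ and also for localized controls. We identify the states with their odd extensions in $x_1$. Let $r,s>0$, and let the initial state be fixed with $(1+|x|)^rw^0\in L^2$. Let $\Cost_\omega(\eps)$ be the least bound on $\|u\|_U$, $u\in U_\omega[0,T]$, that suffices to come within $\eps$ of each target $f$ such that
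\[
\big\||x|^rf\big\|_{L^2}^2+\big\|(-\Delta)^{s/2}f\big\|_{L^2}^2\le1 .
\]
Put
\begin{equation}\label{const}
\begin{gathered}
\gamma=\Big(\frac{s}{r+s}\Big)^{\frac1{2r}}\Big(\frac{r}{r+s}\Big)^{\frac1{2s}},\qquad
\Phi_T(R,N)=\frac\pi8\inf_{0<t<T}\Big(\frac{R^2}{t}+2tN^2\Big),\\
k_r(T)=\max\big\{\Phi_T(R,N)\mid R,N\ge0,\ R^{2r}+N^{2r}\le1\big\}.
\end{gathered}
\end{equation}
We prove (Theorems \ref{main} and \ref{mainloc}) that, as $\eps\to0$, the quantity $\ln\Cost_\omega(\eps)$ is equivalent to the following expressions:
\[
\renewcommand{\arraystretch}{2}
\begin{array}{c|c|c}
&\omega=\R^{d-1}&\omega\text{ is bounded},\ |\omega|>0\\ \hline
r<s&\dfrac{\pi}{8T}\,\eps^{-2/r}&\dfrac{\pi}{8T}\,\eps^{-2/r}\\
r=s&k_r(T)\,\eps^{-2/r}&\dfrac\gamma r\,\eps^{-2/r}\ln\dfrac1\eps\\
r>s&\dfrac{\pi\gamma}{2\sqrt2}\,\eps^{-1/r-1/s}&\dfrac\gamma r\,\eps^{-1/r-1/s}\ln\dfrac1\eps
\end{array}
\]
Thus, confining the control to a bounded set does not change the leading term if $r<s$. If $r\ge s$, it adds exactly one logarithmic factor, and the constant does not depend on $\omega$, $T$, or $d$. For the whole boundary and $r=s=1$, the constant is $\frac\pi8\max\{1/T,\sqrt2\}$, so it stops decreasing at $T=1/\sqrt2$. The theorem of \cite{FK} follows from the finiteness of the cost, and it does so for each $\omega$ of positive measure. This qualitative statement alone could also be derived from duality and analyticity; the new content is the asymptotics.

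The first column is deduced from a result on individual targets (Theorem \ref{phase}). We find an explicit function $S_T(y,\eta)$ of the position $y$ and the frequency $\eta$, see \eqref{S}. When both are measured in the units $h^{-1/2}$, $h\to0$, and stay in a compact set, the controls on the whole boundary with $\|u\|_U\le e^{\Lambda/h}$ reproduce the part of a target lying in $\{S_T<\Lambda\}$ and miss the part lying in $\{S_T>\Lambda\}$. In the limit of a long time,
\[
S_\infty(y,\eta)=\frac\pi4|y_1|\sqrt{\eta_1^2+2|\eta'|^2}.
\]
So oscillations along the boundary are more expensive than oscillations across it. They determine the constant for $r>s$, which therefore cannot be read off from the problem on a half-axis.

As in \cite{MZ,FK}, we reduce the problem to a family of one-dimensional ones. The main step is an explicit solution of an extremal problem for subharmonic functions that depends on the tangential frequency. It gives the lower bound by the Phragm\'en--Lindel\"of principle, which was applied to the cost of heat controls in \cite{DE}, and the matching upper bound by H\"ormander's method \cite{Ho} of constructing entire functions. Localized controls are obtained by means of spherical harmonics and the Remez inequality \cite{BG}. Functions of high angular momentum were used in \cite{LL2} to produce logarithmic factors for small observation sets, and we use the same idea. A related factor $e^{\frac12n\ln n}$ appears in the spectral inequality for Hermite functions in \cite{BJP}.

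Section \ref{s2} contains the notation. In Section \ref{s3}, the cost is defined and auxiliary facts are collected. Controls on the whole boundary are studied in Section \ref{s4}, and controls on a bounded set are studied in Section \ref{s5}. In Section \ref{s6}, the cost of the basis functions used in \cite{FK} is computed.

\section{Notation}\label{s2}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product in $L^2$, and $\F$ for the unitary Fourier transform in $\R^d$. The unitary Fourier transform of a control in $x'$ is denoted by $\widehat u(\sigma',t)$. Put
\[
(Pf)(x)=\tfrac12\big(f(x_1,x')-f(-x_1,x')\big),\qquad \Ho=PL^2(\R^d).
\]
For a function of one real or complex variable, $P$ denotes the odd part. We set $t_\pm=\max\{\pm t,0\}$. The Lebesgue measure of a set $K$ is $|K|$. The letters $C$ and $c$ stand for positive constants that may change from line to line and do not depend on the small parameters $h$ and $\eps$. The symbol $O(h^\infty)$ means $O(h^j)$ for each $j$, and $A\sim B$ means that $A/B\to1$.

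For $r,s>0$, put
\[
B_{r,s}=\Big\{f\in\Ho\ \Big|\ \big\||x|^rf\big\|^2+\big\||\sigma|^s\F f\big\|^2\le1\Big\}.
\]
This set is bounded in $L^2$. Indeed, for a small $\rho$, the operator $\mathbf 1_{|x|<\rho}\F^{-1}\mathbf 1_{|\sigma|<1}\F$ has the Hilbert--Schmidt norm at most $1/2$, whence $\|f\|\le\rho^{-r}+1+\|f\|/2$ on $B_{r,s}$. Note that $\gamma$ in \eqref{const} is the maximum of $RN$ under the constraint $R^{2r}+N^{2s}\le1$.

For $h\in(0,1)$ and $\zeta=(y,\eta)\in\R^d\times\R^d$, define the Gaussian wave packet $g_\zeta$ by
\begin{equation}\label{packet}
(\F g_\zeta)(\sigma)=\pi^{-d/4}G_\zeta(\xi),\qquad
G_\zeta(\xi)=\exp\Big(-\frac{(\xi-\eta)\cdot(\xi-\eta)}{2h}-\frac{iy\cdot\xi}{h}\Big),\qquad \xi=\sqrt h\,\sigma .
\end{equation}
It has unit norm and unit width, its center is $y/\sqrt h$, and its frequency is $\eta/\sqrt h$. The relation $\xi=\sqrt h\,\sigma$ is kept throughout. We write $G_\zeta(\xi)=\phi_\zeta(\xi_1)\psi_\zeta(\xi')$, where $\phi_\zeta$ and $\psi_\zeta$ are given by the same formula in dimensions $1$ and $d-1$.

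The map $f\mapsto(2\pi h)^{-d/2}\langle f,g_\zeta\rangle$ is an isometry of $L^2(\R^d)$ into $L^2(\R^{2d})$, see \cite[Chap.~1]{Fo}. Hence
\begin{equation}\label{resol}
f=(2\pi h)^{-d}\int_{\R^{2d}}\langle f,g_\zeta\rangle g_\zeta\,d\zeta ,
\end{equation}
and the measure
\[
\nu_f^h(K)=(2\pi h)^{-d}\int_K|\langle f,g_\zeta\rangle|^2d\zeta
\]
has the total mass $\|f\|^2$. By the Plancherel theorem, for a measurable function $p\ge0$,
\begin{equation}\label{marg}
\int p(y)\,d\nu_f^h=\pi^{-d/2}\iint p\big(\sqrt h(x+b)\big)|f(x)|^2e^{-|b|^2}dx\,db .
\end{equation}
The same formula holds for $p(\eta)$ with $\F f$ in place of $f$.

\section{Problem formulation and preliminary results}\label{s3}

As in \cite[Section 3]{FK}, we pass to the odd extensions $W$ and $W^0\in\Ho$ of $w$ and $w^0$, and understand \eqref{eq}--\eqref{ic} as the problem
\[
W_t=\Delta W-2u(x',t)\delta'(x_1),\qquad W(\cdot,0)=W^0 .
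\]
Its end state is $W(\cdot,T)=e^{T\Delta}W^0+\W_u$, where
\begin{equation}\label{end}
(\F\W_u)(\sigma)=-i\sqrt{\frac2\pi}\,\sigma_1\int_0^Te^{-t|\sigma|^2}\widehat u(\sigma',T-t)\,dt .
\end{equation}
Since $\|\sigma_1e^{-t\sigma_1^2}\|_{L^2(\R)}=Ct^{-3/4}$, we have $\W_u\in\Ho$ for $u\in U[0,T]$. A control defined on a shorter time interval produces the same $\W_u$ when it is placed at the end of a longer one. We allow complex controls. For real data, $\re u$ is at least as good as $u$.

\begin{definition}
For $f\in\Ho$, the cost of the accuracy $\eps$ and the best accuracy under the bound $M$ are
\begin{align*}
\Cost_\omega(f,\eps)&=\inf\big\{\|u\|_U\mid u\in U_\omega[0,T],\ \|\W_u-f\|\le\eps\big\},\\
\Err_\omega(f,M)&=\inf\big\{\|\W_u-f\|\mid u\in U_\omega[0,T],\ \|u\|_U\le M\big\}.
\end{align*}
For given $r$, $s$, and $W^0$, the cost of approximate controllability is
\[
\Cost_\omega(\eps)=\sup_{W^T\in B_{r,s}}\Cost_\omega\big(W^T-e^{T\Delta}W^0,\eps\big).
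\]
The subscript $\omega$ is omitted if $\omega=\R^{d-1}$.
\end{definition}

To obtain upper bounds, it is enough to control wave packets.

\begin{lemma}\label{super}
Let $K\subset\R^{2d}$ be compact, and let $\Err_\omega(Pg_\zeta,M)\le\eps_1$ for all $\zeta\in K$. Let $f\in\Ho$ and $A=(2\pi h)^{-d}|K|\,\|f\|$. Then
\[
\Err_\omega(f,AM)\le\nu_f^h(\R^{2d}\setminus K)^{1/2}+A\eps_1 .
\]
\end{lemma}

\begin{proof}
Put $f_K=(2\pi h)^{-d}\int_K\langle f,g_\zeta\rangle Pg_\zeta\,d\zeta$. Applying $P$ to \eqref{resol}, we get $\|f-f_K\|^2\le\nu_f^h(\R^{2d}\setminus K)$. The set $\{g\mid\Err_\omega(g,M)\le\eps_1\}$ is closed, convex, and balanced, and it contains $Pg_\zeta$ for $\zeta\in K$. So $f_K$ belongs to this set multiplied by $A$, which gives $\Err_\omega(f_K,AM)\le A\eps_1$.
\end{proof}

Now we introduce the function that measures the cost of a wave packet. For $T\in(0,\infty]$ and $y_1\ne0$, put
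\begin{equation}\label{S}
S_T(y,\eta)=\frac\pi2\inf_{0<t<T}q(t),\qquad
q(t)=\frac{y_1^2}{4t}+\frac{t|y_1||\eta|^2}{|y_1|+b(t)},\qquad b(t)=\sqrt{y_1^2+4t^2\eta_1^2}.
\end{equation}
For $y_1=0$, put $S_T=0$. The function $\Phi_T$ is defined by \eqref{const} also for $T=\infty$.

\begin{lemma}\label{symb}
The function $S_T$ depends only on $|y_1|$, $|\eta_1|$, $|\eta'|$ and is nondecreasing in $|y_1|$. Moreover,
\begin{enumerate}
\item $S_T(y,\eta)\le\Phi_T(|y_1|,|\eta|)$, with equality if $\eta_1=0$;
\item $\Phi_\infty(R,N)=\frac{\pi}{2\sqrt2}RN$ and $\Phi_T(R,N)\le\Phi_\infty(R,N)+\frac{\pi R^2}{8T}$ for $R,N\ge0$;
\item $S_T(y,\eta)$ is continuous in $(T,y,\eta)\in(0,\infty)\times\R^{2d}$, and $S_\infty(y,\eta)=\frac\pi4|y_1|\sqrt{\eta_1^2+2|\eta'|^2}$;
\item for $y_1\neq0$, the derivative $q'(t)$ has the sign of the nondecreasing function
\[
\frac{4t^2|\eta|^2}{b(t)(|y_1|+b(t))}-1 .
\]
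\end{enumerate}
\end{lemma}

\begin{proof}
The ratio $|y_1|/(|y_1|+b(t))$ is nondecreasing in $|y_1|$, does not exceed $1/2$, and equals $1/2$ if $\eta_1=0$. This gives the monotonicity and (i). If $R\le\sqrt2\,TN$, then $\Phi_T=\Phi_\infty$. Otherwise we let $t\to T$ and use $2TN^2\le\sqrt2RN$. This gives (ii).

Near a point with $y_1\ne0$, small values of $t$ do not contribute to the infimum in \eqref{S}, so $S_T$ is continuous there. At $y_1=0$, the continuity follows from (i) and (ii). If $\eta_1\ne0$, the substitution $2t|\eta_1|=|y_1|\tan\alpha$ gives
\[
q=\frac{|y_1|}{2|\eta_1|}\cdot\frac{|\eta|^2-|\eta'|^2\cos\alpha}{\sin\alpha},\qquad 0<\alpha<\frac\pi2 .
\]
The infimum of the last fraction is $\sqrt{|\eta|^4-|\eta'|^4}$, whence the formula for $S_\infty$. For $\eta_1=0$, it follows from (i) and (ii). Finally, the function in (iv) equals $4t^2q'(t)/y_1^2$, and it is nondecreasing because $b(t)/t$ and $|y_1|/t$ decrease.
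\end{proof}

We need two known results.

\begin{theorem}[H\"ormander {\cite[Theorem 4.4.2]{Ho}}]\label{horm}
Let $\varphi$ be subharmonic in $\C$ and $\int_\C|f|^2e^{-\varphi}<\infty$. Then the equation $\bar\partial E=f$ has a solution such that
\[
\int_\C|E|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int_\C|f|^2e^{-\varphi}.
\]
\end{theorem}

\begin{lemma}\label{remez}
Let $\omega\subset\R^j$ be bounded and measurable, $|\omega|>0$. There is $C_\omega>0$ such that, for each $M\ge1$ and each polynomial $Q=\sum c_\alpha x^\alpha$ of degree at most $M$,
\[
\sum|c_\alpha|\le e^{C_\omega M}\int_\omega|Q|\,dx .
\]
\end{lemma}

\begin{proof}
The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that $\sup_K|Q|\le(4j|K|/|E|)^M\sup_E|Q|$ for a convex body $K\subset\R^j$ and a measurable set $E\subset K$. Take a cube $K\supset\omega\cup[-1,1]^j$, and let $E$ be the subset of $\omega$ where $|Q|\le2|\omega|^{-1}\int_\omega|Q|$. Then $|E|\ge|\omega|/2$. It remains to use the classical bound $\sum|c_\alpha|\le C^M\sup_{[-1,1]^j}|Q|$.
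\end{proof}

\section{Approximate controllability from the whole boundary}\label{s4}

The aim of this section is to prove the following two theorems.

\begin{theorem}\label{main}
Let $d\ge2$, $T,r,s>0$, $W^0\in\Ho$, and $|x|^rW^0\in L^2(\R^d)$. Then, as $\eps\to0$,
\[
\ln\Cost(\eps)\sim
\begin{cases}
\dfrac{\pi}{8T}\,\eps^{-2/r},&r<s,\\[2mm]
k_r(T)\,\eps^{-2/r},&r=s,\\[1mm]
\dfrac{\pi\gamma}{2\sqrt2}\,\eps^{-1/r-1/s},&r>s,
\end{cases}
\]
where $k_r(T)$ and $\gamma$ are given by \eqref{const}.
\end{theorem}

\begin{theorem}\label{phase}
Let $d\ge2$ and $T,\Lambda>0$. Let $K_-\subset\{S_T<\Lambda\}$ and $K_+\subset\{S_T>\Lambda\}$ be compact. There are $c,h_0>0$ such that, for all $h\in(0,h_0)$ and all $f\in\Ho$ with $\|f\|\le1$,
\begin{equation}\label{two}
\nu_f^h(K_+)^{1/2}-e^{-c/h}\le\Err\big(f,e^{\Lambda/h}\big)\le\nu_f^h(\R^{2d}\setminus K_-)^{1/2}+e^{-c/h}.
\end{equation}
In particular, let $f_h\in\Ho$, $\|f_h\|=1$, and let $\nu_{f_h}^h$ converge weakly to a probability measure $\nu$ along a sequence $h\to0$. Then, along this sequence,
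\begin{equation}\label{lim}
\nu\{S_T>\Lambda\}\le\liminf\Err\big(f_h,e^{\Lambda/h}\big)^2\le\limsup\Err\big(f_h,e^{\Lambda/h}\big)^2\le\nu\{S_T\ge\Lambda\}.
\end{equation}
\end{theorem}

We begin with an auxiliary one-dimensional problem. For fixed $|\xi'|^2=a$, the right-hand side of \eqref{end} has the form $zF(z^2+a)$, where $z=\xi_1$ and
\begin{equation}\label{lap}
F(\lambda)=\int_0^\infty e^{-t\lambda/h}v(t)\,dt
\end{equation}
with a compactly supported function $v\in L^1$. The next lemma describes how fast such a function can grow off the real axis.

\begin{lemma}\label{extr}
Let $a\ge0$, $\Lambda>0$, and $T\in(0,\infty]$, with $a>0$ if $T=\infty$. There is an even, locally Lipschitz, subharmonic function $V=V_{a,\Lambda,T}\ge0$ on $\C$ that vanishes on $\R$ and has the following properties.
\begin{enumerate}
\item $|\nabla V(z)|\le C(1+|z|)$ almost everywhere. If $T<\infty$, then $V(z)\le\Lambda+T(\re z^2+a)_-$.
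\item For each $z_0\in\R$, the ratio $V(z)/|\im z|$ has a limit $X(z_0)>0$ as $z\to z_0$, $z\notin\R$, and
\[
S_T(y,\eta)=\Lambda\quad\text{if}\quad|y_1|=X(z_0),\ \eta_1=z_0,\ |\eta'|^2=a .
\]
\item Let $F$ be given by \eqref{lap}, where $v$ has a compact support and vanishes for $t>T$. If $\|v\|_{L^1}\le e^{\Lambda/h}$ and $|F|\le1$ on $[a,\infty)$, then $|F(z^2+a)|\le e^{V(z)/h}$ in a neighborhood of $\R$ depending only on $a$, $\Lambda$, and $T$.
\item $V_{0,\Lambda,T}(z)=\Lambda V_{0,1,T}(z/\sqrt\Lambda)$ for $T<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
\tau=2\Lambda/\pi,\qquad\theta=\min\{T,\tau/a\},\qquad k=\tau/\theta,\qquad l=k-a\ge0 .
\]
If $l>0$, then $\theta=T$. If $l=0$, then $a>0$. For $\vartheta=\alpha+i\beta$ in the strip $0<\alpha<\pi/2$, set
\[
p=\cos\vartheta,\qquad\lambda=kp-\frac lp,\qquad\Psi=\tau\vartheta+\theta l\tan\vartheta .
\]
The cosine maps the strip conformally onto $\{\re p>0\}\setminus[1,\infty)$, and $p\mapsto\lambda$ is a Joukowski map. Put $\Gamma=\{it\mid t\in\R,\ |t|\ge2\sqrt{kl}\}$. Then $\vartheta\mapsto\lambda$ is a conformal map of the strip onto
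\[
\mathcal D=\C\setminus\big([a,\infty)\cup\Gamma\big)\ \text{ if }l>0,\qquad
\mathcal D=\{\re\lambda>0\}\setminus[a,\infty)\ \text{ if }l=0 .
\]
The sides $\alpha=0$ and $\alpha=\pi/2$ correspond to $[a,\infty)$ and $\Gamma$, respectively. Define
\[
\mathcal V(\lambda)=\re\Psi=\tau\alpha+\theta l\,\frac{\sin\alpha\cos\alpha}{|p|^2},\qquad\lambda\in\mathcal D .
\]
This function is positive and harmonic, with the boundary values $0$ on $[a,\infty)$ and $\Lambda$ on $\Gamma$. If $l=0$, we also put $\mathcal V=\Lambda-\theta\re\lambda$ for $\re\lambda<0$. Thus $\mathcal V$ is continuous on $\C$. Set $V(z)=\mathcal V(z^2+a)$. For $\lambda=z^2+a\in\mathcal D$, a direct calculation gives
\begin{equation}\label{ident}
\frac{d\Psi}{d\lambda}=-\frac{\theta}{\sin\vartheta},\qquad
z^2=(p-1)\Big(k+\frac lp\Big),\qquad
\re\lambda=\cos\alpha\cosh\beta\,\Big(k-\frac l{|p|^2}\Big).
\end{equation}

Let us verify that $\mathcal V$ is subharmonic. On $[a,\infty)$, the submean inequality holds because $\mathcal V\ge0$. At a point of $\Gamma$ other than $\pm2i\sqrt{kl}$, the limit of $\partial\mathcal V/\partial\re\lambda$ from $\mathcal D$ is $-\theta(1+|p|^2)^{-1/2}$. If $l>0$, then by \eqref{ident} we have $|p|^2>l/k$ on the right side of $\Gamma$ and $|p|^2<l/k$ on its left side. If $l=0$, the derivative on the left side is $-\theta$. In both cases the derivative has a positive jump from left to right, so $\Delta\mathcal V\ge0$ near this point. The remaining points $\pm2i\sqrt{kl}$ are removable by continuity. Hence $\mathcal V$ and $V$ are subharmonic.

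(i) Since $\pi/2-\alpha\ge\cos\alpha$, we have in $\mathcal D$
\[
\frac{\mathcal V-\Lambda}{\theta}=-k\Big(\frac\pi2-\alpha\Big)+l\,\frac{\sin\alpha\cos\alpha}{|p|^2}
\le-\cos\alpha\Big(k-\frac l{|p|^2}\Big)=-\frac{\re\lambda}{\cosh\beta}\le(\re\lambda)_- .
\]
Further, \eqref{ident} yields
\begin{equation}\label{grad}
|\nabla V(z)|^2=\frac{4\theta^2|z|^2}{|1-p^2|}=4\theta^2\,\frac{|k+l/p|}{|1+p|}.
\end{equation}
Here $|1+p|\ge1$ and $l/|p|\le k+|\lambda|$. This proves (i) for $z^2+a\in\mathcal D$. For $l=0$ and $\re\lambda<0$, both bounds are clear.

(ii) The function $z(\vartheta)=i\sqrt2\sin(\vartheta/2)(k+l/\cos\vartheta)^{1/2}$ is holomorphic near the imaginary axis. It maps this axis onto $\R$ with a nonvanishing derivative, and $z(\vartheta)^2+a=\lambda$. Since $\lambda$ is even and $\Psi$ is odd in $\vartheta$, near $z_0$ we have $V=|\re\Psi|$, where $\re\Psi$ is a harmonic function of $z$ vanishing on $\R$. So the limit $X=X(z_0)$ exists, and by \eqref{grad}
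\[
X^2=4\theta^2\,\frac{k+l/p}{1+p},
\]
where $p\ge1$ corresponds to $\lambda=z_0^2+a$. Take $|y_1|=X$, $\eta_1=z_0$, and $|\eta|^2=\lambda$ in \eqref{S}. Then $b(\theta)=Xp$, and
\[
q(\theta)=\theta\,\frac{k+l/p}{1+p}+\theta\,\frac{kp-l/p}{1+p}=\tau,\qquad
\frac{4\theta^2|\eta|^2}{b(\theta)(X+b(\theta))}=\frac{kp-l/p}{kp+l}.
\]
Apply Lemma \ref{symb}(iv). If $l>0$, then $q$ decreases on $(0,\theta]=(0,T]$. If $l=0$, then $\theta\le T$ is a point of the global minimum of $q$. In both cases $S_T=\pi\tau/2=\Lambda$.

(iii) The function $h\ln|F|-\mathcal V$ is subharmonic in $\mathcal D$, and its upper limit is nonpositive at each finite boundary point. It is also bounded from above. For $l=0$, this follows from $h\ln|F|\le\Lambda$ in $\mathcal D$. For $l>0$, note that $1/\cos\vartheta-\tan\vartheta=\tan(\pi/4-\vartheta/2)$ has modulus at most $1$ in the strip. Therefore,
\[
h\ln|F|\le\Lambda+\theta(\re\lambda)_-\le\Lambda+\theta l\re(1/p)\le\Lambda+\theta l+\mathcal V .
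\]
By the Phragm\'en--Lindel\"of principle for bounded functions \cite[Theorem 3.6.9]{Ra}, we get $h\ln|F|\le\mathcal V$ in $\overline{\mathcal D}$. The set $\overline{\mathcal D}$ contains a neighborhood of $[a,\infty)$.

(iv) If $a=0$, then $\theta=T$ and $k=l=\tau/T$. So both $\lambda$ and $\Psi$ are proportional to $\Lambda$.
\end{proof}

The growth described by $V$ can actually be produced by controls.

\begin{lemma}\label{dbar}
Let $a\ge0$, $\Lambda>0$, $0<T_1<T_2<\infty$, and $V=V_{a,\Lambda,T_1}$. Let $z_0\in\R$ and $\rho>0$. Let $\chi$ be a smooth function of $|z-z_0|$ with values in $[0,1]$, equal to $1$ for $|z-z_0|\le\rho$ and to $0$ for $|z-z_0|\ge2\rho$. For an entire function $\phi$, put
\[
A=\max_{|z-z_0|\le2\rho}|\phi|e^{-V/h},\qquad B=\max_{\rho\le|z-z_0|\le2\rho}|\phi|e^{-V/h}.
\]
Then, for $h<h_0$, there is a function $v$ supported in $[0,T_2]$ such that
\[
\|v\|_{L^\infty}\le Ch^{-3}Ae^{\Lambda/h},\qquad
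\big|zF(z^2+a)-P(\chi\phi)(z)\big|\le\frac{CB}{h(1+|z|)},\quad z\in\R,
\]
where $F$ is given by \eqref{lap}. The constants $C$ and $h_0$ do not depend on $\phi$.
\end{lemma}

\begin{proof}
Let $\mathfrak m(\lambda)=\int e^{-t\lambda}\varkappa(t)\,dt$, where $\varkappa\in C_0^\infty(0,t_0)$, $\varkappa\ge0$, and $\int\varkappa=1$. Choose $t_0$ so small that $|\mathfrak m(z^2+a)|\ge1/2$ for $|z-z_0|\le2\rho$. For each $j$,
\begin{equation}\label{mult}
|\mathfrak m(\lambda)|\le C_j(1+|\lambda|)^{-j}e^{t_0(\re\lambda)_-}.
\end{equation}
Put $\phi_1=\chi\phi/\mathfrak m(z^2+a)$. The function $\bar\partial\phi_1$ is supported in the annulus $\rho\le|z-z_0|\le2\rho$, and $|\bar\partial\phi_1|\le CBe^{V/h}$. Theorem \ref{horm} with $\varphi=2V/h$ gives $E$ such that $\phi_1-E$ is entire and
\[
\int_\C|E|^2e^{-2V/h}(1+|z|^2)^{-2}\le CB^2 .
\]
Let $\mathcal O$ be the disk with the center $z$ and the radius $\varrho=h/(1+|z|)$. By Lemma \ref{extr}(i), the oscillation of $V/h$ on $\mathcal O$ is bounded. The Cauchy--Pompeiu formula gives
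\begin{equation}\label{point}
|E(z)|\le C\varrho^{-1}\|E\|_{L^2(\mathcal O)}+C\varrho\|\bar\partial E\|_{L^\infty(\mathcal O)}\le Ch^{-1}B(1+|z|)^3e^{V(z)/h}.
\end{equation}

Write $P(\phi_1-E)(z)=zF_1(z^2+a)$ with an entire function $F_1$. Since $B\le A$ and $V$ is even, we have
\[
|F_1(z^2+a)|\le Ch^{-2}A(1+|z|)^3e^{V(z)/h}.
\]
For $|z|\ge h$ this follows from \eqref{point}, and for $|z|<h$ from the maximum principle. Put $F=\mathfrak mF_1$. By \eqref{mult} and Lemma \ref{extr}(i),
\[
|F(\lambda)|\le Ch^{-2}Ae^{\Lambda/h}(1+|\lambda|)^{-2}e^{(T_1/h+t_0)(\re\lambda)_-}.
\]
By the Paley--Wiener theorem, $F$ has the form \eqref{lap}, where $v(t)=(2\pi h)^{-1}\int_\R F(i\beta)e^{i\beta t/h}d\beta$ is supported in $[0,T_1+ht_0]$. This gives the assertions on $v$. Finally, $zF(z^2+a)-P(\chi\phi)=-\mathfrak m(z^2+a)PE$, and the last estimate follows from \eqref{mult}, \eqref{point}, and $V|_\R=0$.
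\end{proof}

We return to the half-space and show that a wave packet can be reached if $S_T<\Lambda$.

\begin{lemma}\label{upper}
Let $T<\infty$, and let $K\subset\{S_T<\Lambda\}$ be compact. There is $c>0$ such that $\Err\big(Pg_\zeta,e^{(\Lambda-c)/h}\big)\le e^{-c/h}$ for all $\zeta\in K$ and all small $h$.
\end{lemma}

\begin{proof}
By compactness, it is enough to consider $\zeta$ near a point $\zeta^0=(y^0,\eta^0)\in K$. Put $z_0=\eta_1^0$. By Lemma \ref{symb} and Lemma \ref{extr}(ii), there are $T_1<T$, $\Lambda_1<\Lambda$, and $a>|(\eta^0)'|^2$ such that $X(z_0)>|y_1^0|$ for $V=V_{a,\Lambda_1,T_1}$. Choose $\rho>0$ such that
\[
V(z)\ge(|y_1^0|+2\rho)|\im z|,\qquad|z-z_0|\le2\rho .
\]
In this disk,
\[
h\ln|\phi_{\zeta^0}(z)|-V(z)=-\tfrac12|z-z_0|^2+(\im z)^2+y_1^0\im z-V(z)\le-\tfrac12|z-z_0|^2 .
\]
The function $h\ln|\phi_\zeta(z)|$ does not depend on $h$ and is continuous in $(\zeta,z)$. So, for $\zeta$ near $\zeta^0$, Lemma \ref{dbar} applies to $\phi=\phi_\zeta$ and $T_2=T$ with $A\le e^{(\Lambda-\Lambda_1)/(2h)}$ and $B\le e^{-\rho^2/(4h)}$. The norm of $(1-\chi)\phi_\zeta$ in $L^2(\R)$ is exponentially small as well. We obtain $v$ such that
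\[
\|v\|_{L^\infty}\le e^{(\Lambda-c)/h},\qquad\|zF(z^2+a)-P\phi_\zeta\|_{L^2(\R)}\le e^{-c/h}.
\]

Take $\chi_1\in C_0^\infty(\{|\xi'|^2<a\})$ equal to $1$ near $(\eta^0)'$, and define $u$ by
\[
\widehat u(\sigma',T-t)=i\pi^{-d/4}\sqrt{\frac{\pi h}2}\;v(t)\,e^{-t(a-|\xi'|^2)/h}(\chi_1\psi_\zeta)(\xi').
\]
By \eqref{end}, $\F\W_u=\pi^{-d/4}\xi_1F(\xi_1^2+a)(\chi_1\psi_\zeta)(\xi')$. Hence $\|\W_u-Pg_\zeta\|\le e^{-c/h}$ with a smaller $c$. The function $\widehat u(\cdot,t)$ is supported in $|\sigma'|^2\le a/h$, and its derivatives up to the order $d$ are bounded by $h^{-C}\|v\|_{L^\infty}$. Therefore $|u(x',t)|\le h^{-C}\|v\|_{L^\infty}(1+|x'|)^{-d}$, and $\|u\|_U\le h^{-C}\|v\|_{L^\infty}$. It remains to decrease $c$.
\end{proof}

Conversely, if $S_T>\Lambda$, then the wave packet is almost orthogonal to the end states.

\begin{lemma}\label{lower}
Let $T_*\in(0,\infty]$, $\Lambda>0$, and let $K\subset\{S_{T_*}>\Lambda\}$ be compact. If $T_*=\infty$, assume that $\eta'\ne0$ on $K$. There are $c,h_0>0$ such that, for all $h<h_0$, all finite $T\le T_*$, all $u\in U[0,T]$, and all $\zeta\in K$,
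\begin{equation}\label{orth}
|\langle\W_u,g_\zeta\rangle|\le e^{-c/h}\Big(\|\W_u\|+e^{-\Lambda/h}\int_0^T\|u(\cdot,t)\|\,dt\Big).
\end{equation}
\end{lemma}

\begin{proof}
Again we work near a point $\zeta^0\in K$ and put $z_0=\eta_1^0$. If $(\eta^0)'=0$, put $a=0$. Otherwise take $a\in(0,|(\eta^0)'|^2)$ close to $|(\eta^0)'|^2$. By Lemma \ref{symb} and Lemma \ref{extr}(ii), we then have $X(z_0)<|y_1^0|$ for $V=V_{a,\Lambda,T_*}$. The region $|\xi'|^2<a$ contributes at most $e^{-c/h}\|\W_u\|$ to $\langle\F\W_u,\F g_\zeta\rangle$.

Fix $\xi'$ with $|\xi'|^2\ge a$. By \eqref{end}, $\F\W_u=\xi_1F(\xi_1^2+a)$, where $F$ is given by \eqref{lap} with
\[
v(t)=-i\sqrt{\frac2{\pi h}}\,e^{-t(|\xi'|^2-a)/h}\,\widehat u(\sigma',T-t),\qquad0<t<T .
\]
Put $\mathcal N(\xi')=\|zF(z^2+a)\|_{L^2(\R)}+e^{-\Lambda/h}\|v\|_{L^1}$. We claim that
\begin{equation}\label{ray}
|F(\lambda_0)|\le Ch^{-3/2}\mathcal N,\qquad\lambda_0\ge a .
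\end{equation}
We may assume that $\mathcal N=1$. Put $\varrho=a$ if $a>0$, and $\varrho=1$ if $a=0$; in the latter case $T_*<\infty$. Then $|F|\le e^{C/h}$ for $|\lambda-\lambda_0|\le\varrho$. So the Taylor polynomial $Q$ of $F$ at $\lambda_0$ of a suitable degree $n\le C/h$ satisfies $|F-Q|\le1$ on $I=[\lambda_0,\lambda_0+\varrho/2]$. Since
\[
\int_a^\infty(\lambda-a)^{1/2}|F|^2d\lambda=\|zF(z^2+a)\|_{L^2(\R)}^2\le1,
\]
we get $\int_I(\lambda-\lambda_0)^{1/2}|Q|^2d\lambda\le C$. By Markov's inequality for the derivative of a polynomial, $|Q|\ge\frac12\max_I|Q|$ on a subinterval of length $cn^{-2}$. Hence $\max_I|Q|\le Cn^{3/2}$, which proves \eqref{ray}.

By \eqref{ray} and Lemma \ref{extr}(ii),(iii), there is $\rho>0$ such that
\[
|F(z^2+a)|\le Ch^{-3/2}\mathcal N\,e^{(|y_1^0|-\rho)|\im z|/h},\qquad|z-z_0|\le\rho .
\]
Consider the integral
\[
\int_\R zF(z^2+a)\exp\Big(-\frac{(z-\eta_1)^2}{2h}+\frac{iy_1z}{h}\Big)dz .
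\]
Replace the segment $[z_0-\rho,z_0+\rho]$ by the semicircle $|z-z_0|=\rho$, $y_1^0\im z\ge0$. On this semicircle and for $\zeta=\zeta^0$, the integrand does not exceed
\[
Ch^{-3/2}\mathcal N\exp\Big(\frac{-\rho|\im z|-\rho^2/2+(\im z)^2}{h}\Big)\le Ch^{-3/2}\mathcal N e^{-\rho^2/(2h)} .
\]
For $\zeta$ near $\zeta^0$, the same bound holds with $\rho^2/4$ in place of $\rho^2/2$. On the rest of the real axis we use the Cauchy--Schwarz inequality and the decay of the Gaussian. Thus the integral is at most $e^{-c/h}\mathcal N(\xi')$ in modulus.

It remains to multiply by $\overline{\psi_\zeta(\xi')}$ and integrate in $\xi'$. By the Plancherel theorem and the Minkowski inequality, the $L^2$ norm of $\mathcal N$ does not exceed the bracket in \eqref{orth} multiplied by $h^{-C}$. This proves \eqref{orth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{phase}]
The upper bound in \eqref{two} follows from Lemmas \ref{super} and \ref{upper}. Let $\|u\|_U\le e^{\Lambda/h}$. If $\|\W_u\|>2$, then $\|\W_u-f\|\ge1\ge\nu_f^h(K_+)^{1/2}$. Otherwise Lemma \ref{lower} gives $\nu_{\W_u}^h(K_+)^{1/2}\le e^{-c/h}$, and
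\[
\|f-\W_u\|\ge\nu_{f-\W_u}^h(K_+)^{1/2}\ge\nu_f^h(K_+)^{1/2}-e^{-c/h}.
\]
To obtain \eqref{lim}, let the interiors of $K_\pm$ exhaust the open sets $\{S_T>\Lambda\}$ and $\{S_T<\Lambda\}$, and use the inequality $\liminf\nu_{f_h}^h(\mathcal O)\ge\nu(\mathcal O)$ for open sets $\mathcal O$.
\end{proof}

To apply these results to the ball $B_{r,s}$, we rescale the problem. For $\eps\in(0,1)$, put
\begin{equation}\label{scal}
\begin{aligned}
&h=\eps^{2/r},&&\mu=1,&&\kappa=\eps^{2-2s/r}&&\text{if }r<s,\\
&h=\eps^{1/r+1/s},&&\mu=\eps^{(1/s-1/r)/2},&&\kappa=1&&\text{if }r\ge s .
\end{aligned}
\end{equation}
Then $\sqrt h\le\mu\le1$, and both $h$ and $\kappa h^s$ are positive powers of $\eps$. Set
\[
f_\mu(x)=\mu^{d/2}f(\mu x),\qquad u_\mu(x',t)=\mu^{d/2}u(\mu x',\mu^2t).
\]
The first map is unitary. The second one maps $U_\omega[0,T]$ onto $U_{\omega/\mu}[0,T/\mu^2]$, and $(\W_u)_\mu=\W_{u_\mu}$. The norms of $u$ and $u_\mu$ differ by a factor of at most $h^{-C}$, which does not affect the asymptotics. The condition $f\in B_{r,s}$ becomes
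\begin{equation}\label{ball}
\big\||\sqrt h\,x|^rf_\mu\big\|^2+\kappa\big\||\sqrt h\,\sigma|^s\F f_\mu\big\|^2\le\eps^2 .
\end{equation}
For $\delta\in(0,1)$, put
\[
Z_\eps^\delta=\big\{(y,\eta)\mid|y|^{2r}+\kappa|\eta|^{2s}\le1+\delta\big\}.
\]

\begin{lemma}\label{tail}
For each $\delta\in(0,1)$, there is $c_\delta>0$ such that $\nu_{f_\mu}^h(\R^{2d}\setminus Z_\eps^\delta)^{1/2}\le(1-c_\delta)\eps$ for all $f\in B_{r,s}$ and all small $\eps$.
\end{lemma}

\begin{proof}
Put $p_1(y)=(|y|^{2r}-\delta/4)_+$ and $p_2(\eta)=(\kappa|\eta|^{2s}-\delta/4)_+$. Outside $Z_\eps^\delta$ we have $p_1+p_2\ge1+\delta/2$. With $C$ depending on $\delta$,
\begin{align*}
p_1\big(\sqrt h(x+b)\big)&\le(1+\delta/4)|\sqrt h\,x|^{2r}+\big(Ch^r|b|^{2r}-\delta/4\big)_+,\\
p_2\big(\sqrt h(\sigma+b)\big)&\le(1+\delta/4)\kappa|\sqrt h\,\sigma|^{2s}+\big(C\kappa h^s|b|^{2s}-\delta/4\big)_+ .
\end{align*}
The integrals of the last terms against $e^{-|b|^2}db$ are $O(h^\infty)$. Since $B_{r,s}$ is bounded in $L^2$, formulas \eqref{marg} and \eqref{ball} give
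\[
(1+\delta/2)\,\nu_{f_\mu}^h(\R^{2d}\setminus Z_\eps^\delta)\le(1+\delta/4)\eps^2+O(h^\infty).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume first that $W^0=0$. Put $T_*=T$ if $r\le s$, and $T_*=\infty$ if $r>s$. Put
\[
Z=\{|y|\le1,\ \eta=0\}\ \text{ if }r<s,\qquad Z=\{|y|^{2r}+|\eta|^{2s}\le1\}\ \text{ if }r\ge s,
\]
and $\Lambda_*=\max_ZS_{T_*}$. By Lemma \ref{symb}(i), the maximum is attained with $y'=0$ and $\eta_1=0$; here we use $d\ge2$. It equals $\pi/(8T)$, $k_r(T)$, and $\pi\gamma/(2\sqrt2)$ in the three cases of the theorem. So we have to prove that $h\ln\Cost(\eps)\to\Lambda_*$.

Let $\Lambda>\Lambda_*$. If $r\le s$, put $T_1=T$. If $r>s$, use Lemma \ref{symb}(i),(ii) to choose a finite $T_1$ such that $S_{T_1}<\Lambda$ on $Z$. In both cases $T_1\le T/\mu^2$ for small $\eps$. Let $K_-\subset\{S_{T_1}<\Lambda\}$ be a compact neighborhood of $Z$. For a small fixed $\delta$ and all small $\eps$, it contains $Z_\eps^\delta$. Apply \eqref{two} with the time $T_1$ to $f_\mu/C$, where $f\in B_{r,s}$ and $C$ bounds $B_{r,s}$ in $L^2$. By Lemma \ref{tail}, a control of norm at most $Ce^{\Lambda/h}$ approximates $f_\mu$ with the error at most $(1-c_\delta)\eps+2Ce^{-c/h}<\eps$. Hence $\limsup h\ln\Cost(\eps)\le\Lambda$.

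Let $0<\Lambda<\Lambda_*$. Choose $\zeta=(y,\eta)\in Z$ such that $|y|^{2r}+|\eta|^{2s}<1$ and $S_{T_*}(\zeta)>\Lambda$, with $\eta'\ne0$ if $r>s$. Since $y_1\ne0$, we have $\|Pg_\zeta\|^2\to1/2$. Put $\varphi=Pg_\zeta/\|Pg_\zeta\|$. The operator $P$ commutes with radial multipliers, so \eqref{packet} gives
\[
\big\||\sqrt h\,x|^r\varphi\big\|^2\to|y|^{2r},\qquad\kappa\big\||\sqrt h\,\sigma|^s\F\varphi\big\|^2\to|\eta|^{2s}.
\]
For $r<s$, the second relation holds because $\eta=0$ and $\kappa h^s\to0$. By \eqref{ball}, the formula $f_\mu=(1+\delta)\eps\varphi$ defines $f\in B_{r,s}$ for a small fixed $\delta$ and all small $\eps$. Let $u\in U[0,T/\mu^2]$ and $\|\W_u-f_\mu\|\le\eps$. Then $\|\W_u\|\le3\eps$ and $|\langle\W_u,\varphi\rangle|\ge\delta\eps$. Since $\W_u$ is odd, Lemma \ref{lower} yields
\[
\delta\eps/2\le|\langle\W_u,g_\zeta\rangle|\le e^{-c/h}\big(3\eps+e^{-\Lambda/h}T\mu^{-2}\|u\|_U\big).
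\]
Hence $\liminf h\ln\Cost(\eps)\ge\Lambda$, and the case $W^0=0$ is proved.

Now let $W^0$ be arbitrary. The argument that follows is valid for any $\omega$. Denote by $\Cost_\omega^0(\eps)$ the cost for the zero initial state, and fix $\delta\in(0,1)$. For $g\in\Ho$, we have $e^{T\Delta}g\in C\|(1+|x|)^rg\|B_{r,s}$. Splitting $W^0$ into its parts outside and inside a large ball, we get $e^{T\Delta}W^0=\delta f_1+f_2$, where $f_1\in B_{r,s}$ and $f_2$ is an odd Schwartz function. The function $\Cost_\omega(f,\eps)$ is subadditive and positively homogeneous in $(f,\eps)$, and it is even in $f$. Also,
\[
(1-\delta)B_{r,s}\subset B_{r,s}-\delta f_1\subset(1+\delta)B_{r,s}.
\]
Therefore,
\begin{equation}\label{init}
(1-\delta)\Cost_\omega^0\Big(\frac{1+\delta}{1-\delta}\eps\Big)-\Cost_\omega(f_2,\delta\eps)\le\Cost_\omega(\eps)\le(1+\delta)\Cost_\omega^0\Big(\frac{1-\delta}{1+\delta}\eps\Big)+\Cost_\omega(f_2,\delta\eps).
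\end{equation}
The function $f_2$ lies in a multiple of $B_{j,j}$ for each $j$. So the asymptotics for the zero initial state implies that $\Cost_\omega(f_2,\delta\eps)\le\exp(\eps^{-\beta})$ for each $\beta>0$ and small $\eps$. This term is negligible in \eqref{init}. Letting $\eps\to0$ and then $\delta\to0$, we complete the proof.
\end{proof}

\begin{remark}
We have $k_1(T)=\frac\pi8\max\{1/T,\sqrt2\}$. The upper bound follows by taking $t=\min\{T,1/\sqrt2\}$ in \eqref{const}. It is attained at $(R,N)=(1,0)$ if $T\le1/\sqrt2$, and at $R=N=1/\sqrt2$ otherwise.
\end{remark}

\section{Approximate controllability from a bounded set}\label{s5}

\begin{theorem}\label{mainloc}
Let $d\ge2$, $T,r,s>0$, $W^0\in\Ho$, and $|x|^rW^0\in L^2(\R^d)$. Let $\omega\subset\R^{d-1}$ be a bounded measurable set of positive measure. Then, as $\eps\to0$,
\[
\ln\Cost_\omega(\eps)\sim
\begin{cases}
\dfrac{\pi}{8T}\,\eps^{-2/r},&r<s,\\[2mm]
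\dfrac\gamma r\,\eps^{-1/r-1/s}\ln\dfrac1\eps,&r\ge s .
\end{cases}
\]
\end{theorem}

We keep notation \eqref{scal} and put
\[
R_\eps=\eps^{-1/r}=\mu/\sqrt h,\qquad L=\sup_{x'\in\omega}|x'|,\qquad J=\max_{Z_\eps^\delta}|y||\eta| .
\]
If $r\ge s$, then $J=\gamma(1+\delta)^{1/(2r)+1/(2s)}$. If $r<s$, then $J=O(h^c)$. First we construct localized controls for wave packets.

\begin{lemma}\label{loc}
Let $\delta\in(0,1)$. If $r<s$, let also $\Lambda>\frac\pi{8T}(1+\delta)^{1/r}$. For each $\zeta\in Z_\eps^\delta$, there is $u\in U_{\omega/\mu}[0,T]$ such that $\|\W_u-Pg_\zeta\|=O(h^\infty)$ and
\[
h\ln\|u\|_U\le
\begin{cases}
\Lambda+C_\omega\delta+o(1),&r<s,\\
(J+o(1))\ln R_\eps,&r\ge s,
\end{cases}
\]
as $\eps\to0$, uniformly in $\zeta$. Here $C_\omega$ is the constant from Lemma \ref{remez}.
\end{lemma}

\begin{proof}
\emph{Step 1. Expansion in spherical harmonics.} Put $m=\lceil(J+h^{1/8})/h\rceil$. Then $hm\to J$ if $r\ge s$, and $hm=O(h^c)$ if $r<s$. Let $\Pi$ be the orthogonal projection in $L^2(\R^d)$ that keeps the spherical harmonics of degree at most $m$. It commutes with $P$ and $\F$. The operator
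\[
\Omega=\sum_{j<k}(x_jD_k-x_kD_j)^2,\qquad D=-i\nabla,
\]
acts on the harmonics of degree $n$ as multiplication by $n(n+d-2)$; see \cite[Chap.~IV]{SW} for the facts on spherical harmonics used here.

The translation and modulation that take $g_0$ to $g_\zeta$ replace $\sqrt h\,x$ and $\sqrt h\,D$ by $y+\sqrt h\,x$ and $\eta+\sqrt h\,D$. So they transform $h^2\Omega$ into $J_\zeta^2+\sqrt h\,\Omega_1$. Here $J_\zeta^2=|y|^2|\eta|^2-(y\cdot\eta)^2\le J^2$, and $\Omega_1$ is a polynomial of degree at most four in $x$ and $D$ with bounded coefficients. Hence
\[
\big\|(h^2\Omega-J_\zeta^2)^jg_\zeta\big\|\le C_jh^{j/2},\qquad j=1,2,\dots
\]
On the range of $1-\Pi$ we have $h^2\Omega-J_\zeta^2\ge h^{1/4}$. Therefore,
\begin{equation}\label{ang}
\|(1-\Pi)Pg_\zeta\|=O(h^\infty).
\end{equation}

Let $Y$ run over a basis of the real homogeneous harmonic polynomials of degrees $n\le m$ that are odd in $\xi_1$, orthonormal on the unit sphere. There are at most $(m+1)^d$ of them. Put
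\[
a_Y(z)=\int_{|\mathbf e|=1}G_\zeta(z\mathbf e)Y(\mathbf e)\,d\mathbf e,\qquad z\in\C .
\]
Then $\Pi PG_\zeta(\xi)=\sum_YY(\xi)|\xi|^{-n}a_Y(|\xi|)$. The function $z^{-n}a_Y(z)$ is even and entire, because $Y$ has the parity of $n$ and is orthogonal on the sphere to all polynomials of lower degree. Substituting $\xi_1^2=|\xi|^2-|\xi'|^2$, we write
\[
Y(\xi)=\xi_1\sum_\alpha c_{Y\alpha}(\xi')^\alpha|\xi|^{n-1-|\alpha|},
\]
where $n-1-|\alpha|$ is even and nonnegative. Lemma \ref{remez} for the unit ball bounds the sum of the moduli of the coefficients of $Y$ by $C^m$, and the substitution multiplies this sum by at most $d^m$. Thus,
\begin{equation}\label{dec}
\Pi PG_\zeta(\xi)=\frac{\xi_1}{|\xi|}\sum_{|\alpha|<m}(\xi')^\alpha f_\alpha(|\xi|),\qquad f_\alpha(z)=z^{-|\alpha|}\sum_Yc_{Y\alpha}a_Y(z).
\end{equation}
The functions $f_\alpha$ are odd and entire. By \eqref{packet}, with $C_0$ depending only on $d$,
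\begin{equation}\label{fa}
|f_\alpha(z)|\le C_0^m|z|^{-|\alpha|}\exp\Big(\frac{-\frac12\re z^2+|\eta||z|+|y||\im z|}{h}\Big).
\end{equation}

\emph{Step 2. The time factors.} We choose $t_1\in(0,1/4)$, $T_1\in(0,T-t_1)$, and $\rho>0$ such that the function $V=V_{0,\Lambda,T_1}$ satisfies
\begin{equation}\label{star}
V(z)\ge(|y|+2\rho)|\im z|\ \text{ for }|z|\le2\rho,\qquad\text{and}\qquad8|\eta|\le\rho,
\end{equation}
for all $\zeta\in Z_\eps^\delta$ and small $\eps$.

If $r<s$, take $T_1$ so close to $T$ that $X(0)=(8T_1\Lambda/\pi)^{1/2}>(1+\delta)^{1/(2r)}\ge|y|$, and then take $t_1$ and $\rho$ small. Since $\eta\to0$, condition \eqref{star} holds by Lemma \ref{extr}(ii). If $r\ge s$, fix any admissible $t_1$ and $T_1$. By Lemma \ref{extr}(ii),(iv), we have $V\ge c\sqrt\Lambda|\im z|$ for $|z|\le c\sqrt\Lambda$, where $c$ does not depend on $\Lambda$. So, for each large $\rho$, there is $\Lambda$ for which \eqref{star} holds. In this case $\rho$ is fixed at the end of the step.

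We apply Lemma \ref{dbar} with $a=z_0=0$ and $T_2=T-t_1$ to $\phi=e^{t_1z^2/h}f_\alpha$. Note that $(t_1-\frac12)\re z^2\le-\frac14|z|^2+(\im z)^2$. By \eqref{fa} and \eqref{star}, for $|z|\le2\rho$ and also for all real $z$,
\[
|\phi|e^{-V/h}\le C_0^m|z|^{-|\alpha|}\exp\Big(\frac{-\frac14|z|^2+|\eta||z|}{h}\Big).
\]
Hence both $B$ and $\sup_\R|(1-\chi)\phi|$ are at most
\[
B_0=C_0^m\min\{1,\rho\}^{-m}e^{-\rho^2/(8h)}.
\]
Put $\rho_1=\min\{1,hm\}$. Using the last bound for $|\phi|e^{-V/h}$ when $|z|\ge\rho_1$, and \eqref{fa} with the maximum principle when $|z|\le\rho_1$, we get
\[
A\le A_0=C_0^m\rho_1^{-m}e^{(|\eta|^2+C\rho_1)/h}.
\]
So $h\ln A_0=o(1)$ if $r<s$, and $h\ln A_0=O(1)$ if $r\ge s$.

Shift the function given by Lemma \ref{dbar} by $t_1$. We obtain $v_\alpha$ supported in $[t_1,T]$ whose transform \eqref{lap}, denoted by $F_\alpha$, satisfies
\begin{equation}\label{va}
\|v_\alpha\|_{L^\infty}\le Ch^{-3}A_0e^{\Lambda/h},\qquad
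|zF_\alpha(z^2)-f_\alpha(z)|\le Ch^{-1}B_0e^{-t_1z^2/h},\quad z\in\R .
\end{equation}
We also have
\begin{equation}\label{pow}
|\xi|^je^{-t_1|\xi|^2/(2h)}\le(jh/t_1)^{j/2},\qquad j\ge1 .
\end{equation}
For $j\le m$, this is at most $C_1^m$, where $C_1\ge1$ does not depend on $\rho$. By \eqref{dec} and \eqref{va},
\begin{equation}\label{step2}
\Big\|\Pi PG_\zeta-\xi_1\sum_{|\alpha|<m}(\xi')^\alpha F_\alpha(|\xi|^2)\Big\|\le h^{-C}C_1^mB_0\le e^{-c/h}.
\end{equation}
For $r<s$, the last inequality holds because $hm\to0$. For $r\ge s$, we ensure it by fixing $\rho\ge1$ such that $\rho\ge8\max_{Z_\eps^\delta}|\eta|$ and $\rho^2/8>J\ln(C_0C_1)$.

\emph{Step 3. The spatial factors.} Put $M=m+\lceil\delta/h\rceil$. By Lemma \ref{remez} and the Hahn--Banach theorem, for $|\alpha|<m$ there is $b_\alpha\in L^\infty(\omega)$ such that
\[
\int_\omega b_\alpha Q\,dx'=(ihR_\eps)^{|\alpha|}(\partial^\alpha Q)(0)
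\]
for all polynomials $Q$ of degree less than $M$, and
\begin{equation}\label{ba}
\|b_\alpha\|_{L^\infty}\le\alpha!\,(hR_\eps)^{|\alpha|}e^{C_\omega M}\le(CR_\eps)^me^{C_\omega M}.
\end{equation}
We extend $b_\alpha$ by zero and put $H_\alpha(\xi')=\int_\omega b_\alpha(x')e^{-ix'\cdot\xi'/(hR_\eps)}dx'$. The Taylor formula gives
\[
|H_\alpha(\xi')-(\xi')^\alpha|\le\frac{|\omega|\,\|b_\alpha\|_{L^\infty}}{M!}\Big(\frac{L|\xi'|}{hR_\eps}\Big)^M .
\]
Use \eqref{pow}, \eqref{ba}, and the inequalities $M!\ge(M/e)^M$ and $\delta\le hM\le C$. We get
\[
|H_\alpha(\xi')-(\xi')^\alpha|\,e^{-t_1|\xi|^2/(2h)}\le e^{C/h}R_\eps^{m-M}\le e^{C/h}R_\eps^{-\delta/h}.
\]
By \eqref{va}, $|F_\alpha(|\xi|^2)|\le e^{C/h}e^{-t_1|\xi|^2/h}$. Since $R_\eps\to\infty$, replacing $(\xi')^\alpha$ by $H_\alpha(\xi')$ changes the left-hand side of \eqref{step2} by at most $e^{-1/h}$.

Now define
\[
u(x',T-t)=i\pi^{-d/4}\sqrt{\frac{\pi h}2}\,\big(\sqrt{2\pi}\,\mu\big)^{d-1}\sum_{|\alpha|<m}b_\alpha(\mu x')v_\alpha(t).
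\]
This control belongs to $U_{\omega/\mu}[0,T]$. Since $\sigma'/\mu=\xi'/(hR_\eps)$, formula \eqref{end} gives
\[
\F\W_u=\pi^{-d/4}\xi_1\sum_{|\alpha|<m}H_\alpha(\xi')F_\alpha(|\xi|^2).
\]
Together with \eqref{ang} and \eqref{step2}, this yields $\|\W_u-Pg_\zeta\|=O(h^\infty)$. Finally, by \eqref{va} and \eqref{ba},
\[
h\ln\|u\|_U\le hm\ln(CR_\eps)+C_\omega hM+h\ln A_0+\Lambda+o(1).
\]
If $r<s$, the first and the third terms tend to zero, and $hM\to\delta$. If $r\ge s$, the first term is $(J+o(1))\ln R_\eps$, and the others are bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainloc}]
By the argument with \eqref{init}, it is enough to consider $W^0=0$. Let $f\in B_{r,s}$. Apply Lemma \ref{super} to $f_\mu$ with $K=Z_\eps^\delta$ and the control set $\omega/\mu$, and recall that $T\le T/\mu^2$. By Lemmas \ref{tail} and \ref{loc}, the error is at most $(1-c_\delta)\eps+O(h^\infty)<\eps$. So $h\ln\Cost_\omega(\eps)$ satisfies the bounds of Lemma \ref{loc}. Letting $\delta\to0$, and $\Lambda\to\pi/(8T)$ if $r<s$, we get the upper bounds of the theorem.

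If $r<s$, the lower bound follows from $\Cost_\omega(\eps)\ge\Cost(\eps)$ and Theorem \ref{main}. Let $r\ge s$. Take $R,N>0$ with $R^{2r}+N^{2s}<1$, and put
\[
n=\lfloor RN/h\rfloor,\qquad b=\frac{(RR_\eps)^2}{2n},\qquad Y(x)=\im(x_2+ix_1)^n,\qquad\varphi=Ye^{-|x|^2/(4b)} .
\]
The polynomial $Y$ is harmonic and odd in $x_1$. By the Hecke identity,
\[
\F\varphi=(-i)^n(2b)^{n+d/2}Y(\sigma)e^{-b|\sigma|^2},\qquad
e^{t\Delta}\varphi=\Big(\frac b{b+t}\Big)^{n+d/2}Y(x)e^{-|x|^2/(4(b+t))}.
\]
Integrating in polar coordinates and using $hR_\eps=\eps^{1/s}$, we obtain
\begin{align*}
\frac{\||x|^r\varphi\|^2}{\|\varphi\|^2}&=(2b)^r\,\frac{\Gamma(n+d/2+r)}{\Gamma(n+d/2)}\sim R^{2r}\eps^{-2},\\
\frac{\||\sigma|^s\F\varphi\|^2}{\|\varphi\|^2}&=(2b)^{-s}\,\frac{\Gamma(n+d/2+s)}{\Gamma(n+d/2)}\sim N^{2s}\eps^{-2}.
\end{align*}
So $f=(1+\delta)\eps\varphi/\|\varphi\|\in B_{r,s}$ for a small fixed $\delta$ and all small $\eps$. If $u\in U_\omega[0,T]$ and $\|\W_u-f\|\le\eps$, then \eqref{end} gives
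\[
\delta\eps\|\varphi\|\le|\langle\W_u,\varphi\rangle|=2\bigg|\int_0^T\!\!\int_\omega u(x',T-t)\,(\partial_{x_1}e^{t\Delta}\varphi)(0,x')\,dx'dt\bigg|\le2nL^{n-1}\|u\|_{L^1}.
\]
Here $\|u\|_{L^1}\le T|\omega|\,\|u\|_U$ and $\|\varphi\|^2=\frac\pi2\,n!\,(2b)^{n+1}(2\pi b)^{(d-2)/2}$. By the Stirling formula, $\ln\|\varphi\|=n\ln R_\eps+O(n)$. Therefore $h\ln\Cost_\omega(\eps)\ge(RN+o(1))\ln R_\eps$. Since $RN$ can be taken arbitrarily close to $\gamma$, the proof is complete.
\end{proof}

\begin{remark}
Let $\omega$ be any measurable set of positive measure. It contains a bounded set of positive measure, and the multiples of $B_{1,1}$ are dense in $\Ho$. So Theorem \ref{mainloc} implies that $\Cost_\omega(W^T-e^{T\Delta}W^0,\eps)<\infty$ for all $W^0,W^T\in\Ho$ and $\eps>0$. For $d=2$ and $\omega=\R$, this is \cite[Theorem 4.1]{FK}. By monotonicity in $\omega$, the formula for $r<s$ holds for all such sets $\omega$. For $r\ge s$ and an unbounded proper subset of the boundary, Theorems \ref{main} and \ref{mainloc} determine $\ln\Cost_\omega(\eps)$ only up to a factor $O(\ln(1/\eps))$.
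\end{remark}

\begin{remark}
In the lower bounds, the size of the control enters only through $\int_0^T\|u(\cdot,t)\|\,dt$. Hence Theorems \ref{main}, \ref{phase}, and \ref{mainloc} remain true if the controls $u\in U_\omega[0,T]$ are measured in the norm of $L^2(\R^{d-1}\times(0,T))$.
\end{remark}

\section{Example}\label{s6}

\begin{example}
Let $d=2$ and $T^*>T$. The construction in \cite{FK} is based on the orthonormal system
\[
\Theta_{nm}(x)=\psi_{2n+1}^T(x_1)\,\psi_m^{T^*}(x_2),
\]
where $\psi_j^\alpha$ is the normalized Hermite function satisfying
\[
\Big(\frac{x^2}{2\alpha}-2\alpha\frac{d^2}{dx^2}\Big)\psi_j^\alpha=(2j+1)\psi_j^\alpha .
\]
We find the cost of these states for controls on the whole boundary and a fixed accuracy $\eps\in(0,1)$, as $n\to\infty$ and $m/n\to p\in[0,\infty)$.

Put $h=1/n$. The measure $\nu_{\Theta_{nm}}^h$ is the product of two probability measures on $\R^2$ with bounded second moments. Any weak limit of a factor is a semiclassical measure of eigenfunctions of a harmonic oscillator. So it is supported on the energy ellipse and is invariant under the Hamiltonian flow \cite[Chap.~5]{Zw}. Hence $\nu_{\Theta_{nm}}^h$ converges to the image $\nu$ of the uniform distribution of two angles $\vartheta_1$, $\vartheta_2$ under the map
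\[
y=\Big(\sqrt{8T}\cos\vartheta_1,\ 2\sqrt{pT^*}\cos\vartheta_2\Big),\qquad
\eta=\Big(\sqrt{2/T}\sin\vartheta_1,\ \sqrt{p/T^*}\sin\vartheta_2\Big).
\]
Put $\Lambda_\eps=\min\{\Lambda\ge0\mid\nu\{S_T>\Lambda\}\le\eps^2\}$. This number is positive, and $\nu\{S_T>\Lambda\}>\eps^2$ for $\Lambda<\Lambda_\eps$. Since $S_T$ is continuous and the support of $\nu$ is connected, we also have $\nu\{S_T\ge\Lambda\}<\eps^2$ for $\Lambda>\Lambda_\eps$. By \eqref{lim},
\[
\frac1n\ln\Cost(\Theta_{nm},\eps)\to\Lambda_\eps .
\]

For $p=0$, the limit is elementary. In this case $\eta_2=0$, the function $q(t)=|y_1|b(t)/(4t)$ decreases, and $S_T=\pi|\cos\vartheta_1|$ on the support of $\nu$. Then $\nu\{S_T>\Lambda\}=\frac2\pi\arccos(\Lambda/\pi)$ for $0\le\Lambda\le\pi$, and we obtain
\[
\ln\Cost(\Theta_{nm},\eps)\sim\pi n\cos\frac{\pi\eps^2}{2},\qquad n\to\infty,\ m=o(n).
\]
\end{example}

\end{document}
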